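\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MS}{\mathrm{MS}_{\mathbf r}}
\newcommand{\CMS}{\mathrm{CMS}_{\mathbf r}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\title{Eckart--Young theorems for multi-resolution low-rank formats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
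We study best approximation by sums of low-rank terms on nested grids, at prescribed ranks. For matrices, we describe the closure of this format by rank conditions and construct an approximation in it that is optimal in the spectral norm. Our main result is that, for any given Schatten or Ky Fan norm, an approximation in the closure within an absolute constant factor of the optimum can be computed from polynomially many eigendecompositions and semidefinite programs. The constant does not depend on the size of the matrix, the ranks, the number of grids or the norm. For tensor trains of order three, achieving any finite factor is NP-hard. We therefore enlarge the format to a closed one, in which a single sweep is within a factor $O(\sqrt d)$ of the optimum in the Frobenius norm, for every order $d$. For block-constant grids and terms with equal bond ranks, the enlargement multiplies the number of stored coefficients by less than six.
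\end{abstract}

\maketitle

\section{Introduction}
Low-rank formats owe much of their usefulness to truncation theorems. The truncated singular value decomposition is a best approximation in every unitarily invariant norm \cite{EY,Mirsky}, and the TT-SVD of a tensor of order $d$ is within a factor $\sqrt{d-1}$ of the best tensor train of the same ranks \cite{Oseledets}. Neither result makes any assumption on the data.

This article asks for such theorems in the multiresolution format of Mickelin and Karaman \cite{MK}, in which a tensor is a sum of low-rank terms on $L+1$ nested grids. Their experiments show that this format can compress images and videos better than the two decompositions above. They also prove that it is generally not closed, so that best approximations need not exist. They compute approximations by an alternating method, and show that a variant converges locally under non-degeneracy assumptions. This leaves open what the limit points are, how small the error can be, and whether an algorithm can come close to it. The ranks should be respected exactly, since the reported gains are moderate constant factors.

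Several earlier results treat related rank constraints. In the spectral norm, the completion theorem of Parrott \cite{Parrott} has been extended to higher singular values \cite{GRSW,RW}, and Dewilde and van der Veen \cite{DV} solve the Hankel-norm approximation problem for triangular matrices. Once the closure of the multiresolution format has been identified, our formula for the spectral distance can also be deduced from their theory, and we do not claim it as an independent discovery. In the Frobenius norm, truncating level by level loses a factor of order $\sqrt L$, as in the bound of Amsel et al.\ \cite{Amsel} for hierarchically semi-separable matrices. Our proofs borrow the use of maximal nonnegative subspaces \cite{BH}, the deflation step of superoptimal completion \cite{Woerdeman}, and a determinant argument from online row sampling \cite{CMP}. We also use two ideas from combinatorial optimization: grouping costs into geometric classes \cite{BBN}, and tightening a relaxation whenever its rounding fails \cite{CFLP}.

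For matrices, we show that the closure is defined by $2L+1$ rank conditions, and that its points need no more coefficients than those of the format. We construct one approximation in the closure that is within a factor $(2L+1)^{1/p}$ of the optimum in every Schatten $p$-norm. No single approximation can avoid a power of $L$. Our main result, Thm.~\ref{thm:main}, is that the dependence on $L$ disappears when the approximation may depend on the norm. An absolute constant factor is then achievable in every Orlicz norm, and hence in every Schatten and Ky Fan norm. We know of no published bound of this kind for these constraints in, for instance, the nuclear norm. The constant is large, and we have not optimized it. For $d=3$, we show that it is NP-hard to decide whether the optimal error is zero. We obtain a quasi-optimal algorithm in the Frobenius norm for all $d$ by passing to a larger, closed format.

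Section~\ref{sec:notation} fixes notation and Section~\ref{sec:format} defines the closed format. Section~\ref{sec:closed} compares it with the closure. Sections~\ref{sec:matrices} and~\ref{sec:tensors} treat the approximation of matrices and of tensors. The two longer proofs are in the appendices.

\section{Notation}\label{sec:notation}
Fix subspaces $\{0\}=V_{-1}\subset V_0\subset\dots\subset V_L=\R^n$, with dimensions $n_k$. The setting of \cite{MK} is the \emph{block-constant case}, where $n=b^L$ for an integer $b\ge2$ and $V_k$ consists of the vectors that are constant on consecutive blocks of length $b^{L-k}$. Unless we say otherwise, the $V_k$ are arbitrary, so smoother interpolation is also covered. We write $P_\cX$ for the orthogonal projection onto $\cX$, and $Q_k=I-P_{V_{k-1}}$.

For $T\in(\R^n)^{\otimes d}$, the tensor $T\times_\mu Q$ is obtained by applying $Q$ in mode $\mu$, and $\rank_\mu T$ is the rank of the unfolding whose rows are indexed by the first $\mu$ modes. Given ranks $\mathbf r=(r_{k,\mu})$, with $0\le k\le L$ and $1\le\mu<d$, the multiresolution tensor-train format is
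\[
\MS=\Bigl\{\sum_{k=0}^LT_k:\ T_k\in V_k^{\otimes d},\ \rank_\mu T_k\le r_{k,\mu}\Bigr\}.
\]
Put $R_{k,\mu}=r_{k,\mu}+\dots+r_{L,\mu}$. For $d=2$ we drop the index $\mu$.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_p$ for the Schatten norms, so that $\|\cdot\|_\infty$ is the spectral norm. Singular values $\sigma_i(E)$ are in decreasing order and padded with zeros, and $N_E(s)$ is the number that exceed $s$. For symmetric $M$, the phrase ``$M\le a$ on $\cX$'' means that $x^TMx\le a\|x\|^2$ for all $x\in\cX$.

A convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$ defines the unitarily invariant \emph{Orlicz norm}
\[
\|E\|_\varphi=\inf\Bigl\{t>0:\sum_i\varphi(\sigma_i(E)/t)\le1\Bigr\},\qquad \|E\|_\infty\le\|E\|_\varphi\le\|E\|_1 .
\]
The choice $\varphi(t)=t^p$ gives $\|E\|_p$. The choice $\varphi(t)=\max(0,t+(t-1)/k)$ gives the Ky Fan norm $\sigma_1+\dots+\sigma_k$, to within a factor of two.

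Our algorithms are deterministic and use exact real arithmetic. To \emph{compute} an object means to obtain it from polynomially many arithmetic operations and symmetric eigendecompositions. To compute it \emph{by semidefinite programming} allows, in addition, polynomially many evaluations of $\varphi$ and exact solutions of linear and semidefinite programs of polynomial size.

\section{Tensor format}\label{sec:format}
Applying $Q_k$ in any one mode removes the terms $T_0,\dots,T_{k-1}$. This suggests the following definition.

\begin{definition}
The \emph{closed multiresolution format} $\CMS$ consists of the tensors $T$ with
\[
\rank_\mu(T\times_\mu Q_k)\le R_{k,\mu},\qquad \rank_\mu(T\times_{\mu+1}Q_k)\le R_{k,\mu}
\]
for all $0\le k\le L$ and $1\le\mu<d$.
\end{definition}

This set is closed and contains $\MS$. To store its elements, fix an orthonormal basis of $\R^n$ in which each vector has a \emph{level} $k$, meaning that it lies in $V_k\ominus V_{k-1}$. In the block-constant case, a Haar basis will do.

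\begin{theorem}\label{thm:storage}
In this basis, every $T\in\CMS$ has tensor-train cores $G_\mu$ such that the slices $G_\mu(i)$ of level $k$ vanish outside a common $R_{k,\mu-1}\times R_{k,\mu}$ submatrix, where $R_{k,0}=R_{k,d}=1$.
\begin{enumerate}
\item For $d=2$, this uses at most $2\sum_kn_kr_k$ coefficients, the same number as $\MS$.
\item In the block-constant case with $r_{k,\mu}=r_k$ for all $\mu$, it uses at most $(\sqrt b+1)/(\sqrt b-1)<6$ times as many coefficients as $\MS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a tensor-train representation with minimal ranks. Its left and right interface matrices have full rank. Hence $\rank_\mu(T\times_\mu Q_k)$ is the codimension of the common kernel of the slices $G_\mu(i)$ of level at least $k$. Likewise, $\rank_\mu(T\times_{\mu+1}Q_k)$ is the dimension spanned by the columns of the slices $G_{\mu+1}(i)$ of level at least $k$. As $k$ varies, these kernels and spans form two chains of subspaces of the $\mu$th bond space. By the Bruhat decomposition, the members of any two chains are spanned by subsets of one basis. Changing to this basis at each bond gives the stated pattern.

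The first and last cores then have at most $\sum_k(n_k-n_{k-1})R_k=\sum_kn_kr_k$ entries each, which proves (1). In case (2), an interior core has at most
\[
\sum_k(n_k-n_{k-1})R_k^2=\sum_{k,l}b^{-|k-l|/2}(b^{k/2}r_k)(b^{l/2}r_l)\le\frac{\sqrt b+1}{\sqrt b-1}\sum_kb^kr_k^2
\]
entries, since the fraction equals $\sum_{a\in\mathbb Z}b^{-|a|/2}$.
\end{proof}

The positions of the submatrices are specified by one permutation per bond.

\subsection{Motivating example}
The alternating method \cite[Alg.~1]{MK} starts from zero and optimizes one term at a time, from coarse to fine. It has no finite approximation ratio. Take $b=L=2$ and $\mathbf r=(0,1,1)$. Let $v_1,v_2$ be an orthonormal basis of $V_1$, let $v_3\perp V_1$ be a unit vector, and put
\[
A=\tfrac12v_1v_1^T+uu^T\in\MS,\qquad u=v_2+\tfrac14v_3 .
\]
The first step chooses $T_1=v_2v_2^T$. The matrix $E=uu^T-v_2v_2^T$ annihilates $v_1$ and has spectral norm at most $5/16$, so the second step chooses $T_2=\frac12v_1v_1^T$. Later sweeps change nothing. The error remains $E\neq0$, although the optimal error is zero.

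\section{Closedness and hardness}\label{sec:closed}
For matrices, the rank conditions describe the closure exactly. In order three, no efficiently checkable description exists unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:closed}
~\begin{enumerate}
\item For $d=2$, we have
\[
\overline{\MS}=\CMS=\{B:\rank(Q_kB)\le R_k,\ \rank(BQ_k)\le R_k\text{ for all }k\}.
\]
\item For $d=3$, in the block-constant case with any fixed $b$, it is NP-hard to distinguish $T\in\MS$ from $T\notin\overline{\MS}$, given $\mathbf r$ and an integer tensor $T$. This holds even if only two scales have nonzero ranks, and these ranks are all equal.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
Let $B\in\CMS$ have column space $\cU$. The codimension of $\cU\cap V_{k-1}$ in $\cU$ is $\rank(Q_kB)\le R_k$. Choose a basis of $\cU$ adapted to this chain, order it from fine to coarse, and pad it with zeros to a matrix $U$ with $R_0$ columns. The columns with index greater than $R_{k+1}$ lie in $V_k$, where $R_{L+1}=0$. Construct $W$ in the same way from the row space, so that $B=UMW^T$ for a square matrix $M$.

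For all but finitely many $t$, the leading principal minors of $M+tI$ are nonzero. Then $M+tI=M_1M_2^T$ with $M_1,M_2$ lower triangular. The $i$th column of $UM_1$ combines columns of $U$ with index at least $i$, and similarly for $WM_2$. Grouping the indices $R_{k+1}<i\le R_k$ shows that $(UM_1)(WM_2)^T\in\MS$. Now let $t\to0$.
\end{proof}

For matrices, the failure of closedness is thus the failure of Gaussian elimination without pivoting. The proof also turns any approximation in $\overline{\MS}$ into an arbitrarily close one in $\MS$.

Part (2) is proved in Appendix~\ref{app:hard}. An algorithm with output in $\overline{\MS}$ and a finite approximation ratio returns $T$ exactly when $T\in\overline{\MS}$. For $d=3$, it therefore solves an NP-hard problem.

\section{Approximation of matrices}\label{sec:matrices}
Let $d=2$ and $A\in\R^{n\times n}$. Consider the $2L+1$ matrices $Q_kA$, $0\le k\le L$, and $AQ_k$, $1\le k\le L$. From the singular values of each, remove the $R_k$ largest. Merge all that remain into one list $s_1\ge s_2\ge\cdots$.

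\begin{theorem}\label{thm:EY}
One can compute $B\in\overline{\MS}$ with $\sigma_i(A-B)\le s_i$ for all $i$. This matrix is within a factor $(2L+1)^{1/p}$ of the optimum in every Schatten norm, $1\le p\le\infty$. In particular,
\begin{equation}\label{eq:dist}
\inf_{B'\in\MS}\|A-B'\|_\infty=\max_{0\le k\le L}\max\bigl\{\sigma_{R_k+1}(Q_kA),\ \sigma_{R_k+1}(AQ_k)\bigr\}.
\end{equation}
\end{theorem}

For $L=0$ this is the Eckart--Young--Mirsky theorem. Eq.~\eqref{eq:dist} also settles the choice of ranks. At spectral tolerance $\varepsilon$, the storage $2\sum_k(n_k-n_{k-1})R_k$ is minimized by $R_k=\max\{N_{Q_kA}(\varepsilon),N_{AQ_k}(\varepsilon)\}$, to be compared with $2nN_A(\varepsilon)$ for the singular value decomposition.

Our main result removes the dependence on $L$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, given $A$, $\mathbf r$ and any Orlicz norm, one can compute by semidefinite programming a matrix $B\in\overline{\MS}$ with
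\[
\|A-B\|_\varphi\le C\inf_{B'\in\MS}\|A-B'\|_\varphi .
\]
\end{theorem}

\subsection{The one-sided problem}
Both theorems reduce to a problem with constraints on the rows only. Its data are a matrix $A\in\R^{m\times n}$, subspaces $F_1\subset\dots\subset F_\ell\subset\R^m$, and integers $\rho_j\ge0$. The task is to approximate $A$ by a matrix $B$ with $\rank(P_{F_j}B)\le\rho_j$ for all $j$.

Call $\cX\subset\R^m$ \emph{admissible} if $\cX\cap F_j$ has codimension at most $\rho_j$ in $F_j$ for all $j$. A matrix $B$ is feasible exactly when $P_\cX B=0$ for some admissible $\cX$, and then $P_\cX A=P_\cX(A-B)$. So we may take $B=A-P_\cX A$, and the optimal error is
\[
\opt_\varphi=\min\{\|P_\cX A\|_\varphi:\cX\text{ admissible}\}.
\]
Write $A_j=P_{F_j}A$. By Weyl's inequality, every feasible $B$ satisfies
\begin{equation}\label{eq:lower}
\sigma_i(A-B)\ge\sigma_{\rho_j+i}(A_j)\qquad\text{for all }i,j.
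\end{equation}

We will use the following \emph{extension property}: a subspace $\mathcal N$ on which a quadratic form is nonnegative lies in such a subspace of the largest possible dimension. Indeed, let $F^+$ be spanned by the eigenvectors with nonnegative eigenvalues. Then $\mathcal N$ projects injectively into $F^+$. Since the form is semidefinite on $F^+$, the image has a complement $\mathcal N'$ in $F^+$ that is orthogonal to it with respect to the form. The form is nonnegative on $\mathcal N\oplus\mathcal N'$, which has dimension $\dim F^+$.

For $\Theta\succeq0$, let $\nu_j(\Theta)$ be the number of positive eigenvalues of $A_j^TA_j-\Theta$. The next lemma decouples the constraints. It is a weighted, one-sided form of Hankel-norm approximation \cite{DV}.

\begin{lemma}\label{lem:major}
Given $\Theta\succeq0$, one can compute $\cX$ such that $A^TP_\cX A\preceq\Theta$ and each $\cX\cap F_j$ has codimension at most $\nu_j(\Theta)$ in $F_j$.
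\end{lemma}

\begin{proof}
On the nested spaces $F_j'=\{x\in F_j:A^Tx\in\ran\Theta\}$, consider the form $\|x\|^2-x^TA\Theta^\dagger A^Tx$. The inequality $\|A_jz\|\le\|\Theta^{1/2}z\|$ holds on a subspace of codimension $\nu_j(\Theta)$. Hence there is a contraction $J:\R^n\to F_j$ such that $A_j-J\Theta^{1/2}$ has rank at most $\nu_j(\Theta)$. On the left kernel of this matrix in $F_j$ we have $A^Tx=\Theta^{1/2}J^Tx$. That kernel therefore lies in $F_j'$, and the form is nonnegative on it.

By the extension property, we can choose successively $\cX_1\subset\dots\subset\cX_\ell$, where $\cX_j$ is a nonnegative subspace of $F_j'$ of largest dimension. Put $\cX=\cX_\ell$. Nonnegativity says that $A^TP_\cX$ is $\Theta^{1/2}$ times a contraction, so $A^TP_\cX A\preceq\Theta$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $t_1\ge t_2\ge\cdots$ list the numbers $\sigma_i(A_j)$ with $i>\rho_j$, over all $j$. One can compute an admissible $\cX$ with $\sigma_i(P_\cX A)\le t_i$ for all $i$.
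\end{lemma}

\begin{proof}
For $t_i>0$, let $v_i$ be the corresponding right singular vector and let $P_i$ project onto the span of $v_1,\dots,v_i$. Put $\Theta=\sum_i(t_i^2-t_{i+1}^2)P_i$. Then $\Theta\le t_i^2$ on the orthogonal complement of $v_1,\dots,v_{i-1}$, so the $i$th eigenvalue of $\Theta$ is at most $t_i^2$.

If we keep in each span only the vectors that come from $A_j$, the sum decreases, and becomes $A_j^TA_j$ with its $\rho_j$ largest eigenvalues set to zero. Thus $\nu_j(\Theta)\le\rho_j$, and Lemma~\ref{lem:major} applies.
\end{proof}

The main technical step is the following result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:oneside}
For every one-sided problem and every Orlicz norm, one can compute by semidefinite programming an admissible $\cX$ with $\|P_\cX A\|_\varphi\le C\,\opt_\varphi$, where $C$ is an absolute constant.
\end{theorem}

\subsection{Combining rows and columns}
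For Thm.~\ref{thm:EY}, we need a version of Parrott's theorem that controls all singular values at once.

\begin{lemma}\label{lem:parrott}
Given $A$ and subspaces $\cX,\cY$, one can compute $E$ with $P_\cX E=P_\cX A$, $EP_\cY=AP_\cY$ and $N_E(s)\le N_{P_\cX A}(s)+N_{AP_\cY}(s)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
We use induction on $\dim\cX+\dim\cY$. If both prescribed parts vanish, take $E=0$. Otherwise, after transposing if necessary, $\sigma=\|P_\cX A\|_\infty\ge\|AP_\cY\|_\infty$ and $\sigma>0$. Choose unit vectors $x\in\cX$ and $y$ with $A^Tx=\sigma y$ and $P_\cX Ay=\sigma x$. Put $D=A-\sigma xy^T$, so that $x^TD=0$ and $P_\cX Dy=0$.

If $y\in\cY$, then $\|Ay\|\le\sigma$ forces $Dy=0$, and we set $A'=D$. If not, choose $w\perp\cY$ with $w^Ty=1$ and set $A'=D(I-yw^T)$. In both cases,
\[
x^TA'=0,\qquad A'y=0,\qquad P_\cX A'=P_\cX D,\qquad A'P_\cY=DP_\cY .
\]
Let $\cX'=\cX\cap x^\perp$ and $\cY'=(I-yy^T)\cY$. The singular values of $P_{\cX'}A'$ are those of $P_\cX A$ without the first. For $z\in\cY$, $z'=(I-yy^T)z$ and $s\le\sigma$,
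\[
\|A'z'\|^2-s^2\|z'\|^2=\|Az\|^2-s^2\|z\|^2-(\sigma^2-s^2)(y^Tz)^2\le\|Az\|^2-s^2\|z\|^2 .
\]
Hence $N_{A'P_{\cY'}}(s)\le N_{AP_\cY}(s)$ for $s\le\sigma$.

Apply the induction hypothesis to $\cX'$, $\cY'$ and $A'$, viewed as a map from $y^\perp$ to $x^\perp$. The result $E'$ has spectral norm at most $\sigma$. The matrix $E=\sigma xy^T+E'$ has the prescribed parts, and its singular values are $\sigma$ and those of $E'$.
\end{proof}

\begin{proof}[Proof of Thms.~\ref{thm:EY} and~\ref{thm:main}]
By Thm.~\ref{thm:closed}, the closure is defined by two one-sided problems, for $A$ and $A^T$, with spaces $V_{k-1}^\perp$ and ranks $R_k$. The constraint $k=0$ may be omitted from the second.

For Thm.~\ref{thm:EY}, obtain $\cX$ and $\cY$ from Lemma~\ref{lem:merge}, obtain $E$ from Lemma~\ref{lem:parrott}, and put $B=A-E$. Then $P_\cX B=0$ and $BP_\cY=0$, so $B\in\overline{\MS}$, and $\sigma_i(E)\le s_i$. By Eq.~\eqref{eq:lower}, each of the $2L+1$ merged lists has $\ell^p$-norm at most the optimal error. The remaining claims follow.

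For Thm.~\ref{thm:main}, obtain $\cX$ and $\cY$ from Thm.~\ref{thm:oneside} and put $B=(I-P_\cX)A(I-P_\cY)$. Then $\|A-B\|_\varphi\le\|P_\cX A\|_\varphi+\|AP_\cY\|_\varphi$, and each one-sided optimum is at most the two-sided one.
\end{proof}

\subsection{Dependence on the norm}
The approximation in Thm.~\ref{thm:main} must depend on $\varphi$. In the block-constant case, let $L=2\ell$, with $r_k=1$ for $k>\ell$ and $r_k=0$ otherwise. Take orthonormal $v_0,\dots,v_\ell\in V_\ell$ and $\alpha=\ell^{1/4}$. Choose $A=Q_{\ell+1}A$ such that $A_j=Q_{L+1-j}A$ satisfies
\[
A_j^TA_j=v_jv_j^T+\alpha^2\sum_{i<j}v_iv_i^T,\qquad1\le j\le\ell .
\]
This is possible because the increments are positive semidefinite of rank at most two. The optimal spectral error is $1$ by Eq.~\eqref{eq:dist}, and $A(I-v_0v_0^T)\in\overline{\MS}$ has Frobenius error $\alpha$.

Suppose that $B\in\overline{\MS}$ has spectral error at most $\alpha/2$. Since $\rank A_j=j+1>R_{L+1-j}$, there is a unit vector $x\in\ran A_j$ with $B^Tx=0$. The vector $v=A^Tx=(A-B)^Tx$ satisfies $1\le(v_j^Tv)^2+\|v\|^2/\alpha^2$. Hence $\|(A-B)v_j\|^2\ge3/4$ for each $j$, and $\|A-B\|^2\ge3\ell/4$. Every $B$ therefore loses a factor of at least $\ell^{1/4}/2$ in one of the two norms.

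\section{Decomposition algorithm for tensors}\label{sec:tensors}
Alg.~\ref{alg:sweep} follows the TT-SVD, with each truncation replaced by one-sided problems. Call a solver for these problems \emph{$\alpha$-accurate} if its Frobenius error is at most $\alpha$ times the optimum. Lemma~\ref{lem:merge} and Eq.~\eqref{eq:lower} give $\alpha=\sqrt{L+1}$, and Thm.~\ref{thm:oneside} gives an absolute constant. In the algorithm, $\Omega$ and $G_\mu^T$ act jointly on the first two modes of a three-way array.

\begin{algorithm}
\caption{Multiresolution TT-SVD}\label{alg:sweep}
\begin{algorithmic}[1]
\State $S=T$, $s=1$, $\Omega=I$
\For{$\mu=1:d$}
\State Reshape $S$ to size $s\times n\times n^{d-\mu}$
\If{$\mu>1$}
\State Approximate $S$ by $B$ with $\rank_1(B\times_2Q_k)\le R_{k,\mu-1}$ for all $k$
\State Let $\Pi_k$ project onto the span of the mode-1 fibers of $B\times_2Q_k$
\State $\Omega=\sum_k\Pi_k\otimes(Q_k-Q_{k+1})$
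\EndIf
\If{$\mu<d$}
\State Approximate $\Omega S$ by $B'$ with $\rank_2(B'\times_2Q_k)\le R_{k,\mu}$ for all $k$
\State $G_\mu=$ orthonormal column basis of the second unfolding of $\Omega B'$
\State $S=G_\mu^TS$, $s=$ number of columns of $G_\mu$
\EndIf
\EndFor
\State \Return the tensor train $\widetilde T$ with cores $G_1,\dots,G_{d-1}$ and $G_d=\Omega S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tensor}
With an $\alpha$-accurate solver, Alg.~\ref{alg:sweep} returns $\widetilde T\in\CMS$ with
\[
\|T-\widetilde T\|\le\alpha\sqrt{2(d-1)}\min_{T'\in\CMS}\|T-T'\|\le\alpha\sqrt{2(d-1)}\inf_{T'\in\MS}\|T-T'\| .
\]
\end{theorem}

\begin{proof}
The operator $\Omega$ is an orthogonal projection that commutes with every $I\otimes Q_k$ and fixes $B$. Hence $\Omega B'$ satisfies the same rank bounds as $B'$, and the rows of the slices of $G_\mu$ of level at least $k$ span at most $R_{k,\mu}$ dimensions. Since $\Omega G_\mu=G_\mu$ and the $\Pi_k$ decrease with $k$, the columns of these slices lie in $\ran\Pi_k$, which has dimension at most $R_{k,\mu-1}$. Thus $\widetilde T\in\CMS$.

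Let $T^*\in\CMS$ be optimal, with error $e$. At step $\mu$, let $S^*$ be obtained from $T^*$ by the contractions that produced $S$ from $T$. Then $\|S-S^*\|\le e$. These contractions act only on the modes before $\mu$, so $S^*$ is feasible for the first approximation and $\Omega S^*$ is feasible for the second. It follows that
\[
\|S-\Omega S\|\le\|S-B\|\le\alpha e,\qquad \|\Omega S-G_\mu G_\mu^TS\|\le\|\Omega S-\Omega B'\|\le\alpha e .
\]
Each of these $2(d-1)$ projections lowers the squared norm by at most $\alpha^2e^2$. Since $\widetilde T$ is an orthogonal projection of $T$, we obtain $\|T-\widetilde T\|^2=\|T\|^2-\|G_d\|^2\le2(d-1)\alpha^2e^2$.
\end{proof}

\section{Conclusion}
For matrices, the multiresolution format has a closure with the same number of coefficients. In it, approximation at prescribed ranks can be done optimally in the spectral norm, and within an absolute constant in each Schatten or Ky Fan norm. For tensor trains the corresponding problem is NP-hard, but a closed enlargement admits a Frobenius guarantee of the same order as the TT-SVD. We leave open whether Thm.~\ref{thm:main} extends to all unitarily invariant norms, and whether its constant can be made small enough for practical use.

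\appendix

\section{Proof of Thm.~\ref{thm:closed}(2)}\label{app:hard}
Given a bipartite graph $\mathcal G$ with $p$ vertices on each side and an integer $a\le p$, it is NP-hard to decide whether $\mathcal G$ has a vertex cover with at most $a$ vertices on each side. This is the balanced complete bipartite subgraph problem \cite[GT24]{GJ} for the bipartite complement.

Put $q=p+1$ and $r=a+q$. Add two components to $\mathcal G$: a star with $q$ left leaves and a right center $z$, and a complete bipartite graph with $a+1$ left and $q$ right vertices. Let $L$ be minimal such that $b^{L-1}$ is at least the total number of vertices and edges. Give each edge, and each vertex other than $z$, its own block of length $b$, with indicator vector $v_e$ or $v_i$ in $V_{L-1}$. Let $v_z=(1,-1,0,\dots,0)^T$, which is orthogonal to $V_{L-1}$. Define
\[
T=\sum_{e=(i,j)}v_i\otimes v_e\otimes v_j .
\]
Let all ranks on scales $L-1$ and $L$ equal $r$, and let the others be zero.

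Suppose the cover exists. Let $T_L$ collect the star and the edges of $\mathcal G$ that meet the left part of the cover. These involve at most $r$ left and $p+1\le r$ right vertices. The other edges involve at most $p+a+1=r$ left and $r$ right vertices, and give a tensor in $V_{L-1}^{\otimes3}$. Hence $T\in\MS$.

Conversely, for every $S\in\MS$ there are $r$-dimensional spaces $\cU\subset\R^n$ and $\mathcal W\subset V_{L-1}$ with $S\times_1(I-P_\cU)\times_3(I-P_{\mathcal W})=0$. By compactness of the Grassmannians, this also holds on $\overline{\MS}$. If it holds for $T$, then every edge has $v_i\in\cU$ or $v_j\in\mathcal W$, because the $v_e$ are independent.

This gives a vertex cover that omits $z$ and has at most $r$ vertices on each side. It contains the $q$ leaves, and so at most $a$ other left vertices. It therefore contains all $q$ right vertices of the complete component, and at most $a$ other right vertices. Its restriction to $\mathcal G$ is the required cover. \qed

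\section{Proof of Thm.~\ref{thm:oneside}}\label{app:main}
Write $\cost(\Theta)=\|\Theta^{1/2}\|_\varphi$. This is subadditive, because $(\sum_i\Theta_i)^{1/2}$ has the singular values of the block row with entries $\Theta_i^{1/2}$. By Lemma~\ref{lem:major}, it suffices to compute $\Theta$ with $\nu_j(\Theta)\le\rho_j$ for all $j$ and $\cost(\Theta)=O(\opt_\varphi)$.

We split the singular values of each $A_j$ into dyadic bands. Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient} show that, up to constants, a solution amounts to one subspace per band, shared by all $j$ and charged only for its dimension. This description has a convex relaxation, and Lemma~\ref{lem:round} rounds it with a constant-factor loss in the rank removed. That loss is harmless where the relaxed solution is spread thinly over many directions. The final step discards all directions where it is concentrated, and rounds what is left.

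\subsection{Bands and budgets}
Put $M_j=A_jA_j^T$. For $h\in\mathbb Z$ and an integer parameter $q\ge0$, define
\[
\Gamma_{j,h}=(I+4^{-h}M_j)^{-1}P_{F_j},\quad \chi_{j,h}=\Gamma_{j,h}-\Gamma_{j,h-1},\quad \psi_{j,h}=\Gamma_{j,h+q}-\Gamma_{j,h-q-1}.
\]
We drop $j$ when it is fixed. These matrices then commute and lie between $0$ and $I$. The following facts are checked on each eigenvalue of $M_j$. First,
\begin{equation}\label{eq:bands}
\Gamma_0+\sum_{h\ge1}\chi_h=P_{F_j},\qquad\sum_{h\in\mathbb Z}\chi_h=P_{\ran M_j},\qquad\chi_h\preceq4^{1-h}M_j ,
\end{equation}
so that $\sum_h\psi_h^2\preceq(2q+1)I$. Second, $\chi_h\ge3/10$ on the eigenvectors with eigenvalues in $[4^{h-1},4^h]$. Third, for $g<h$,
\begin{equation}\label{eq:resolvent}
\Gamma_g(I-\Gamma_h)=\frac{\Gamma_h-\Gamma_g}{4^{h-g}-1},\qquad\Gamma_h(I-\Gamma_g)=\frac{\Gamma_h-\Gamma_g}{1-4^{g-h}} .
\end{equation}
Consequently, for $a\ge1$,
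\begin{equation}\label{eq:overlap}
\sum_g\chi_g\chi_{g+a+1}\preceq\sum_g\Gamma_g(I-\Gamma_{g+a})\preceq\frac a{4^a-1}I .
\end{equation}
For $p\ge1$, put $\kappa_p=2\sum_{a\ge p}a/(4^a-1)$, which tends to zero. We also use the Cauchy--Schwarz inequality $\|\sum_hf_hz_h\|^2\le\|\sum_hf_h^2\|_\infty\sum_h\|z_h\|^2$ for symmetric matrices $f_h$.

The \emph{budget} of a nonnegative sequence $(N_h)$ is
\[
[N_h]=\inf\Bigl\{t>0:\sum_hN_h\varphi(2^h/t)\le1\Bigr\}.
\]
It is monotone, and $[N_{h+a}]=2^{-a}[N_h]$. For $a\ge1$ we have $\varphi(t/a)\le\varphi(t)/a$. This gives $[aN_h]\le a[N_h]$ and countable subadditivity. For subspaces $\cZ_h$, the matrix $\sum_g4^gP_{\cZ_g}$ has at most $\sum_{g>h}\dim\cZ_g$ eigenvalues above $\frac434^h$. Hence
\begin{equation}\label{eq:cost}
\cost\Bigl(\sum_h4^hP_{\cZ_h}\Bigr)\le2[\dim\cZ_h].
\end{equation}

Let $\mathcal B(t)$ be the compact convex set of sequences $Z=(Z_h)_{h\ge1}$ with
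\[
0\preceq Z_h\preceq I,\qquad Z_h=0\text{ for }2^h>t,\qquad\sum_h\varphi(2^h/t)\tr Z_h\le1 .
\]
If $[\dim\cZ_h]\le t$, then $(P_{\cZ_h})_{h\ge1}\in\mathcal B(t)$, since $\varphi>1$ on $(1,\infty)$.

\subsection{Four lemmas}
Define the Hilbert norm $|x|_h^2=\|x\|^2+4^{-h}\|A^Tx\|^2$. The functional $u\mapsto z^Tu$ is represented in its inner product by a vector $z^\sharp$ with $|z^\sharp|_h\le\|z\|$, and $\Gamma_{j,h}z$ is the $|\cdot|_h$-orthogonal projection of $z^\sharp$ onto $F_j$. In particular, $z^T\Gamma_{j,h}z=|\Gamma_{j,h}z|_h^2$, so $\Gamma_{j,h}$ is increasing in $j$.

\begin{lemma}\label{lem:track}
Given a subspace $\cZ$, $h\in\mathbb Z$ and $\delta>0$, one can compute $\cY$ with $\dim\cY\le\delta^{-2}\dim\cZ$ and the following property. For each $j$ and $z\in\cZ$ there is $y\in\cY\cap F_j$, linear in $z$, with $|y|_h\le\|z\|$ and $|\Gamma_{j,h}z-y|_h\le\delta\|z\|$.
\end{lemma}

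\begin{proof}
Build a $|\cdot|_h$-orthonormal system. For $j=1,\dots,\ell$ in turn, add vectors $u\in F_j$ with $\|P_\cZ u\|>\delta$ for as long as possible. Let $\cY$ be the span of the system. Bessel's inequality gives $\sum_u(z^Tu)^2\le\|z\|^2$, and summing over an orthonormal basis of $\cZ$ bounds $\dim\cY$.

Let $y$ be the $|\cdot|_h$-orthogonal projection of $z^\sharp$ onto the vectors chosen up to step $j$. Then $e=\Gamma_{j,h}z-y\in F_j$ is orthogonal to them, so $|e|_h^2=z^Te\le\delta\|z\|\,|e|_h$.
\end{proof}

\begin{lemma}\label{lem:necessary}
For every subspace $\cX$ and $\eta>0$, there are subspaces $\cZ_h$ with $[\dim\cZ_h]\le C_\eta\|P_\cX A\|_\varphi$ and
\[
\sum_h\dist(\chi_{j,h}x,\cZ_h)^2\le\eta^2\|x\|^2\qquad\text{for all $j$ and all }x\in\cX\cap F_j .
\]
Here $C_\eta$ depends only on $\eta$.
\end{lemma}

\begin{proof}
Put $\cX_j=\cX\cap F_j$, $E_j=P_{\cX_j}A$ and $\sigma_i=\sigma_i(P_\cX A)$. Let $\cX_{j,g}$ be the spectral subspace of $E_jE_j^T$ for $(4^g,4^{g+1}]$. We first construct, for $0<\delta\le1$, one space $\cU_{g,\delta}$ that is close to $\cX_{j,g}$ for all $j$.

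Let $\theta=4^g$. Build an orthonormal system by adding, for $j=1,\dots,\ell$ in turn and for as long as possible, vectors $u\in\cX_j$ with
\[
u^TE_j(\theta I+E_j^TE_j)^{-1}E_j^Tu>\delta^2 .
\]
Let $\cU_{g,\delta}$ be the span, and $D$ its dimension. The matrix in this test dominates $\frac12P_{\cX_{j,g}}$. After step $j$, every unit vector of $\cX_{j,g}$ is therefore within $\sqrt2\delta$ of the span.

To bound $D$, put $a_\nu=A^Tu_\nu$ and $\Sigma_\nu=\theta I+\sum_{i\le\nu}a_ia_i^T$. If $u_\nu$ is chosen at step $j$, then $\Sigma_\nu\preceq\theta I+E_j^TE_j$. Hence
\[
\det\Sigma_{\nu-1}=(1-a_\nu^T\Sigma_\nu^{-1}a_\nu)\det\Sigma_\nu\le e^{-\delta^2}\det\Sigma_\nu .
\]
The matrix $\Sigma_D-\theta I\preceq A^TP_\cX A$ has rank at most $D$, so $\delta^2D\le\sum_{i\le D}\log(1+\sigma_i^2/\theta)$. Terms with $\sigma_i\le\delta2^{g-1}$ contribute at most $\delta^2D/4$. If $c_g$ is the number of $\sigma_i$ in $(2^g,2^{g+1}]$, we obtain
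\[
\dim\cU_{g,\delta}\le2\delta^{-2}\sum_{a:\,2^a>\delta/4}\log(1+4^{a+1})\,c_{g+a}.
\]
Since $[c_g]\le\|P_\cX A\|_\varphi$, the rules for budgets give $[\dim\cU_{g,\delta}]=O(\delta^{-3})\|P_\cX A\|_\varphi$.

Now fix a large integer $p$ and put $\delta_i=p^{-1}(i+1)^{-2}$ for $i\ge0$. Apply Lemma~\ref{lem:track} to $\cU_{h-p+i,\delta_i}$ with accuracy $\delta_i$, at both $h$ and $h-1$. Let $\cZ_h$ be the sum of the resulting spaces over all $i$. Then
\[
[\dim\cZ_h]=O\Bigl(\sum_i2^{p-i}\delta_i^{-5}\Bigr)\|P_\cX A\|_\varphi ,
\]
and the series converges.

Let $x\in\cX_j$ have components $x_g\in\cX_{j,g}$. The rest of $x$ lies in $\ker A^T$ and is annihilated by every $\chi_h$. For $h=g+p-i$ with $i\ge0$, the construction gives $\dist(\chi_hx_g,\cZ_h)\le4\delta_i\|x_g\|$. For $h>g+p$, Eq.~\eqref{eq:bands} gives $\|\chi_hx_g\|\le2^{g+2-h}\|x_g\|$. By Young's convolution inequality,
\[
\Bigl(\sum_h\dist(\chi_hx,\cZ_h)^2\Bigr)^{1/2}\le(7/p+2^{2-p})\|x\| .
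\]
Choose $p$ so that the factor is at most $\eta$.
\end{proof}

In the converse direction, the errors from different bands must not add up. We achieve this by correcting each error in a sparse sequence of cheaper bands.

\begin{lemma}\label{lem:sufficient}
Given $q\ge0$, $\eta>0$ and finitely many subspaces $\cZ_h$, one can compute $\Theta\succeq0$ with $\cost(\Theta)\le C_{q,\eta}[\dim\cZ_h]$ and the following property. For each $j$, there is a linear map $Y_j$ from the external direct sum $\bigoplus_h\cZ_h$ to $F_j$ with
\[
A^TY_jY_j^TA\preceq\Theta,\qquad\Bigl\|Y_jz-\sum_h\psi_{j,h}z_h\Bigr\|\le\eta\|z\| .
\]
\end{lemma}

\begin{proof}
It suffices to prove this with $\Gamma_{j,h}$ in place of $\psi_{j,h}$, and to apply the result twice with shifted indices. Fix an integer $p\ge3$, and put $a_i=pi^2$ and $\delta_i=2^{-i}/p$ for $i\ge0$.

For each $\cZ_h\ne0$, define $\cY_{h,i}$ recursively by applying Lemma~\ref{lem:track} to $\cZ_h+\sum_{i'<i}\cY_{h,i'}$, at index $h-a_i$ and with accuracy $\delta_i$. Then
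\[
\dim\cY_{h,i}\le D_i\dim\cZ_h,\qquad D_i=\prod_{i'\le i}(1+4^{i'}p^2)\le(2p^2)^{i+1}2^{i(i+1)}.
\]
Once $D_i\ge m$ we take $\cY_{h,i}=\R^m$, with zero error, so only $O(\log m)$ steps require computation. Put
\[
\Theta=\sum_{h,i}2^{i+3}4^{h-a_i}P_{A^T\cY_{h,i}} .
\]
The cost bound follows from Eq.~\eqref{eq:cost}, because $\sum_i2^{i/2-a_i}D_i$ converges.

Fix $j$, and write $\Lambda_{h,i}=\Gamma_{h-a_i}$. Starting from $z_{h,0}=z_h$, let $y_{h,i}\in\cY_{h,i}\cap F_j$ be the approximation of $\Lambda_{h,i}z_{h,i}$ from Lemma~\ref{lem:track}, with error $e_{h,i}$, and set
\[
z_{h,i+1}=z_{h,i}-y_{h,i}=(I-\Lambda_{h,i})z_{h,i}+e_{h,i}.
\]
We have $\|z_{h,i}\|\le e^{2/p}\|z_h\|\le2\|z_h\|$. Hence $\|A^Ty_{h,i}\|\le2^{h-a_i+1}\|z_h\|$, and $e_{h,i}=\Lambda_{h,i}^{1/2}\zeta_{h,i}$ with $\|\zeta_{h,i}\|\le2\delta_i\|z_h\|$. With the convergent products $\Phi_{h,i}=\prod_{i'\ge i}(I-\Lambda_{h,i'})$, the recursion gives
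\begin{equation}\label{eq:cascade}
\sum_iy_{h,i}-\Gamma_hz_h=(I-\Gamma_h)(I-\Phi_{h,1})z_h-\sum_i\Phi_{h,i+1}\Lambda_{h,i}^{1/2}\zeta_{h,i}.
\end{equation}
Define $Y_jz=\sum_{h,i}y_{h,i}$. Cauchy--Schwarz gives $(v^TA^TY_jz)^2\le(v^T\Theta v)\|z\|^2$ for all $v$, which is the first claim.

For the second, sum Eq.~\eqref{eq:cascade} over $h$. Since $I-\Phi_{h,1}\preceq\sum_{i\ge1}\Lambda_{h,i}$, Eq.~\eqref{eq:overlap} bounds the total of the first terms by $\kappa_p\|z\|$. By Eq.~\eqref{eq:resolvent},
\[
\sum_h\Phi_{h,i+1}^2\Lambda_{h,i}\preceq\sum_h\Lambda_{h,i}(I-\Lambda_{h,i+1})\preceq\tfrac43(a_{i+1}-a_i)I .
\]
So the other terms contribute at most $\sum_i2\delta_i\bigl(\frac43p(2i+1)\bigr)^{1/2}\|z\|=O(p^{-1/2})\|z\|$. Choose $p$ large.
\end{proof}

From now on, $c=1/300$.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_0\ge1$ with the following property. For $Z\in\mathcal B(t)$, put
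\[
\beta_h(j)=\max\{\tr X(\chi_{j,h}-cI):0\preceq X\preceq Z_h\}.
\]
By linear programming, one can compute $\Theta\succeq0$ with $\cost(\Theta)=O(t)$ and
\[
\nu_j(\Theta)\le\rank A_j-\Bigl\lfloor C_0^{-1}\sum_h\beta_h(j)\Bigr\rfloor\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Fix $h$. The numbers $w_j=\tr Z_h(\Gamma_{j,h}+\Gamma_{j,h-1})$ increase with $j$ and lie in $[0,2\tr Z_h]$. Moreover, $|\beta_h(u)-\beta_h(s)|\le w_u-w_s$ for $s\le u$. Partition $\{1,\dots,\ell\}$ greedily into maximal intervals $J=[s,u]$ with $w_u-w_s\le c\beta_h(s)/4$, and give $J$ the weight $x_J=\beta_h(s)/2$. Then $x_J\ge\beta_h(j)/4$ for $j\in J$. By maximality, the weights sum to at most $(5/c)\tr Z_h$.

For each $J$, we construct a space $\mathcal V_J$ of dimension at least $\lceil x_J\rceil$ on which $\chi_{j,h}\ge c/2$ for all $j\in J$. The maximum $\beta_h(s)$ is attained at $X=Z_h^{1/2}PZ_h^{1/2}$, where $P$ is the positive spectral projection of $Z_h^{1/2}(\chi_{s,h}-cI)Z_h^{1/2}$. Thus $X\preceq I$, $\tr X\ge\beta_h(s)$, and $\chi_{s,h}\ge c$ on $\ran X$.

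Put $\Delta=\Gamma_{u,h-1}-\Gamma_{s,h-1}$. Let $\mathcal V_J$ be the spectral subspace for $[0,c/2]$ of the compression of $\Delta$ to $\ran X$. Since $\tr X\Delta\le c\beta_h(s)/4$, we have $\dim\mathcal V_J\ge\tr XP_{\mathcal V_J}\ge\beta_h(s)/2$. The claim follows from $\chi_{j,h}\succeq\chi_{s,h}-\Delta$.

Now consider the intervals of all bands together, and the constraints
\[
0\le d_J\le\lceil x_J\rceil,\qquad\sum_{J\ni j}d_J\ge\Bigl\lfloor\frac14\sum_h\beta_h(j)\Bigr\rfloor .
\]
They are satisfied by $d_J=x_J$. Minimize $\sum_Jd_J\varphi(2^{h(J)}c/5t)$, where $h(J)$ is the band of $J$. Interval matrices are totally unimodular \cite[Ch.~19]{Schrijver}, so there is an integral optimum, and its value is at most $1$. Choose a $d_J$-dimensional subspace of each $\mathcal V_J$, and let $\cZ_h$ be the sum of those in band $h$. Then $[\dim\cZ_h]\le5t/c$. Apply Lemma~\ref{lem:sufficient} with $q=0$ and $\eta=c/6$, obtaining $\Theta'$ and maps $Y_j$.

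Fix $p$ with $\kappa_p\le c^2/8$, and let $C_0=4(p+1)$. Each $j$ lies in one interval per band. For some residue class of $h$ modulo $p+1$, the subspaces chosen for these intervals have total dimension $k\ge\lfloor C_0^{-1}\sum_h\beta_h(j)\rfloor$. For $z=(z_h)$ in their external direct sum, Eq.~\eqref{eq:overlap} gives
\[
\Bigl\|\sum_h\chi_hz_h\Bigr\|^2\ge(c^2/4-\kappa_p)\|z\|^2\ge(c/3)^2\|z\|^2 .
\]
Hence $y=P_{\ran M_j}Y_jz$ has $\|y\|\ge(c/6)\|z\|$ and $A^Ty=A^TY_jz$. These vectors form a $k$-dimensional space $\cY\subset\ran M_j$ with $A^TP_\cY A\preceq\Theta:=(6/c)^2\Theta'$. Finally, $A_j^TA_j-\Theta\preceq A^T(P_{\ran M_j}-P_\cY)A$, and the right-hand side has rank at most $\rank A_j-k$.
\end{proof}

\subsection{The algorithm}
Let $\omega_0=\max_j\sigma_{\rho_j+1}(A_j)$. By Eq.~\eqref{eq:lower} and Lemma~\ref{lem:merge}, $\omega_0\le\opt_\varphi\le m\omega_0$, and that lemma solves the case $\omega_0=0$. We give a procedure that takes a guess $\omega$ and either fails or returns $\Theta$ of cost $O(\omega)$ with all $\nu_j(\Theta)\le\rho_j$. It does not fail when $\omega\ge\opt_\varphi$. Trying $\omega_0,2\omega_0,4\omega_0,\dots$ then proves the theorem.

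Rescale $A$ so that $\omega=n$, which makes $\cost(I)\le\omega$. Put $\epsilon=c/(24C_0)$. All constants below depend only on $\epsilon$, and so are absolute. Let $\cX$ be an optimal admissible space. Statements about $\cX$, and about the point $Z^*$ derived from it, assume $\omega\ge\opt_\varphi$ and serve only to exclude failure.

\emph{Step 1: the relaxation.} Choose $q\ge1$ and then $\eta$ so that $3(\kappa_q+\sqrt{2q+1}\,\eta)^2\le\epsilon$. Lemma~\ref{lem:necessary} gives projections $Z^*=(Z^*_h)_{h\ge1}\in\mathcal B(C_1\omega)$. By Eqs.~\eqref{eq:bands} and~\eqref{eq:overlap}, every $x\in\cX\cap F_j$ satisfies
\[
\Bigl\|x-\Gamma_{j,0}x-\sum_{h\ge1}\psi_{j,h}Z_h^*\chi_{j,h}x\Bigr\|\le(\kappa_q+\sqrt{2q+1}\,\eta)\|x\| .
\]
The map $x\mapsto(\chi_{j,h}x)_h$ is a contraction, so
\begin{equation}\label{eq:relax}
P_{\cX\cap F_j}\preceq H_j(Z^*),\quad\text{where}\quad H_j(Z)=3\Gamma_{j,0}+3\sum_{h\ge1}\psi_{j,h}Z_h\psi_{j,h}+\epsilon I .
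\end{equation}
The procedure maintains a candidate $Z\in\mathcal B(C_1\omega)$, initially zero. Put $\epsilon'=\epsilon/(6q+3)$. Call $Z'$ \emph{close} to $Z$ if $\sum_h\|Z_h'-Z_h\|^2\le\epsilon'^2$.

\emph{Step 2: the concentrated directions.} Let $\cZ_h$ be the spectral subspace of $Z_h$ for $(\epsilon',1]$, so that $[\dim\cZ_h]=O(\omega)$. Apply Lemma~\ref{lem:sufficient} with accuracy $\sqrt{\epsilon/6}$, and add $I$ to its output to obtain $\Theta_0$, of cost $O(\omega)$. Define
\[
W_j=(I+A_j\Theta_0^{-1}A_j^T)^{-1}P_{F_j},\qquad\text{so that}\qquad\Gamma_{j,0}\preceq W_j\preceq I .
\]
The maps $Y_j$ have bounded norm and satisfy $Y_j^TA\Theta_0^{-1}A^TY_j\preceq I$. Hence $Y_jY_j^T\preceq O(1)W_j$. For $Z'$ close to $Z$, we have $Z_h'\preceq P_{\cZ_h}+2\epsilon'I$, and therefore
\begin{equation}\label{eq:thin}
H_j(Z')\preceq3\Gamma_{j,0}+6Y_jY_j^T+4\epsilon I\preceq C_2W_j+4\epsilon I ,
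\end{equation}
with $C_2\ge1$.

Put $\tau=\epsilon/C_2$, and let $a_j$ be the number of eigenvalues of $W_j$ on $F_j$ that are below $\tau$. Then $a_j=\nu_j((\tau^{-1}-1)\Theta_0)$. Lemma~\ref{lem:major} gives a space $\cK$ with $A^TP_\cK A\preceq(\tau^{-1}-1)\Theta_0$, such that $\cK_j=\cK\cap F_j$ has codimension at most $a_j$ in $F_j$. The first property implies $\tau P_{\cK_j}\preceq W_j$.

Let $\widetilde A=(I-P_\cK)A$, and mark its associated quantities with a tilde. Then $\rank\widetilde A_j\le a_j$ and $\|P_\cX\widetilde A\|_\varphi=O(\omega)$. Also,
\begin{equation}\label{eq:split}
A_j^TA_j\preceq2\widetilde A_j^T\widetilde A_j+2\tau^{-1}\Theta_0 .
\end{equation}

\emph{Step 3: the remaining constraints.} Let $\mathcal T_j\subset F_j$ be the spectral subspace of $W_j$ for eigenvalues below $\tau^2/9$. Let $\mathcal E_j$ be that of $\widetilde M_j$ for eigenvalues above $1$. If either has dimension at most $\rho_j$, then
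\begin{equation}\label{eq:done}
\nu_j(9\tau^{-2}\Theta_0+2I)\le\rho_j ,
\end{equation}
by the definition of $W_j$ or by Eq.~\eqref{eq:split}, respectively. Otherwise, call $j$ \emph{open} and put $k_j=a_j-\rho_j\ge1$.

Let $j$ be open. A unit vector $u\in\mathcal T_j$ has $\|P_{\cK_j}u\|\le\sqrt\tau/3$. So $u'=u-P_{\cK_j}u$ satisfies $\|u'\|\ge2/3$ and $\|W_j^{1/2}u'\|\le2\sqrt\tau/3$. Thus $W_j\le\tau$ on $(I-P_{\cK_j})\mathcal T_j$. By the extension property, we can enlarge this space to $\cS_j\subset F_j$, of dimension $a_j$, on which $W_j\le\tau$.

Both $(I-P_{\cK_j})\mathcal T_j$ and $\mathcal E_j$ lie in $F_j\ominus\cK_j$ and have dimension greater than $\rho_j$. Their intersection has dimension at least $a_j-2k_j$. Hence $\mathcal R_j=\cS_j\ominus(\cS_j\cap\mathcal E_j)$ has dimension at most $2k_j$. Define the affine function
\[
D_j(Z')=P_{\cS_j}H_j(Z')P_{\cS_j}.
\]
By Eq.~\eqref{eq:thin}, $D_j(Z')\preceq5\epsilon I$ whenever $Z'$ is close to $Z$.

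\emph{Step 4: a convex test.} Let $\mathcal C$ consist of those $Z'\in\mathcal B(C_1\omega)$ for which there are $\widetilde Z\in\mathcal B(C_3\omega)$ and matrices $X_{j,h}$ such that, for all open $j$,
\begin{gather}
0\preceq X_{j,h}\preceq\widetilde Z_h,\qquad X_{j,h}\preceq2\widetilde\chi_{j,h}D_j(Z')\widetilde\chi_{j,h}+2\epsilon I,\label{eq:test1}\\
\sum_{h\ge1}\tr X_{j,h}(\widetilde\chi_{j,h}-cI)\ge2ck_j-4c\tr P_{\mathcal R_j}D_j(Z').\label{eq:test2}
\end{gather}
We claim that $Z^*\in\mathcal C$. Take the projections $\widetilde Z_h$ from Lemma~\ref{lem:necessary}, applied to $\widetilde A$ and $\cX$ with accuracy $\sqrt\epsilon$. This determines $C_3$. Since $\cX$ is admissible, there is a $k_j$-dimensional space $\mathcal D_j\subset\cX\cap\cS_j$, and $P_{\mathcal D_j}\preceq D_j(Z^*)$ by Eq.~\eqref{eq:relax}. Put
\[
X_{j,h}=\widetilde Z_h\widetilde\chi_{j,h}P_{\mathcal D_j}\widetilde\chi_{j,h}\widetilde Z_h .
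\]
Eq.~\eqref{eq:test1} holds because $\|(I-\widetilde Z_h)\widetilde\chi_{j,h}P_{\mathcal D_j}\|_\infty\le\sqrt\epsilon$.

For a unit vector $x\in\mathcal D_j$, the vectors $t_h=\widetilde Z_h\widetilde\chi_{j,h}x$ satisfy $\sum_h\|t_h\|^2\le1$ and
\[
\sum_{h\ge1}t_h^T\widetilde\chi_{j,h}t_h\ge\frac12\sum_{h\ge1}x^T\widetilde\chi_{j,h}^3x-\epsilon\ge\frac{27}{2000}\|P_{\mathcal E_j}x\|^2-\epsilon\ge4c(1-\|P_{\mathcal R_j}x\|^2)-c .
\]
Summing over an orthonormal basis of $\mathcal D_j$ gives Eq.~\eqref{eq:test2}, and proves the claim.

The procedure computes the point $Z'\in\mathcal C$ nearest to $Z$, which is a semidefinite program. If $Z'$ is not close to $Z$, it replaces $Z$ by $Z'$ and returns to Step~2. Since $\mathcal C$ is convex and contains $Z^*$, each replacement lowers the squared distance to $Z^*$ by at least $\epsilon'^2$. Initially this is at most $m\log_2(C_1n)$, which bounds the number of replacements. The procedure reports failure if this bound is exceeded or $\mathcal C$ is empty.

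\emph{Step 5: rounding.} Suppose that $Z'$ is close to $Z$, with witnesses $\widetilde Z$ and $X_{j,h}$. Then $X_{j,h}\preceq12\epsilon I$, and the right-hand side of Eq.~\eqref{eq:test2} is at least $2ck_j-40c\epsilon k_j\ge ck_j$. Put
\[
\widehat Z_h=\widetilde Z_h(\widetilde Z_h+12\epsilon I)^{-1},\qquad\text{so that}\qquad\widehat Z\in\mathcal B\bigl(C_3\omega/(12\epsilon)\bigr).
\]
The function $t\mapsto t/(t+12\epsilon)$ is operator monotone, so $\widehat Z_h\succeq X_{j,h}/(24\epsilon)$.

Apply Lemma~\ref{lem:round} to $\widetilde A$ and $\widehat Z$. For open $j$ we have $\sum_h\beta_h(j)\ge ck_j/(24\epsilon)=C_0k_j$. We obtain $\widetilde\Theta$ of cost $O(\omega)$ with $\widetilde\nu_j(\widetilde\Theta)\le a_j-k_j=\rho_j$ for these $j$. By Eqs.~\eqref{eq:split} and~\eqref{eq:done}, the matrix
\[
\Theta=9\tau^{-2}\Theta_0+2I+2\widetilde\Theta
\]
satisfies $\nu_j(\Theta)\le\rho_j$ for every $j$, and its cost is $O(\omega)$. \qed

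\end{document}
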